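# Covariate-Adjusted U-Statistics in High-Dimensional Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Xu, Wu and Pan built adaptive covariance tests from unbiased, location-invariant estimators of the power sums $\sum_{j\ne k}\sigma_{jk}^a$. Location invariance adjusts for one covariate, the intercept. This paper asks how many covariates can be adjusted for. Given an $n\times q$ design, we construct statistics that do not depend on the regression coefficients and are exactly unbiased under arbitrary conditional heteroscedasticity. For independent observations, different orders are asymptotically independent and normal, with no condition on leverages and no relation between $n$ and the dimension. For generic designs there is a sharp threshold at $n-q=\tau_a\sqrt{2n}$, where $\tau_a$ is the largest zero of the $a$th Hermite polynomial. Below it, no invariant unbiased estimator exists. Above it, ours has asymptotically the smallest variance under the Gaussian null. When $(n-q)^2/n\to\infty$, weighted sums of the statistics approach the Gaussian power envelope for a class of sparse alternatives.

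## 1. Introduction

**Motivation.** Correlations are usually tested after known effects have been removed. Expression levels are adjusted for batch and ancestry, and asset returns for common factors. The $n\times p$ data matrix then has the form
$$X=ZB+\mathcal E,$$
where $Z$ is a known $n\times q$ matrix of rank $q<n$ and $B$ is unknown. Write $x_j$ and $\varepsilon_j$ for the columns of $X$ and $\mathcal E$, and $z_i$ for the rows of $Z$. Put $m=n-q$ and $M=I-Z(Z^\top Z)^{-1}Z^\top$.

Let $\mathcal P$ be the class of laws of $\mathcal E$ with all moments finite such that
$$\mathrm E(\varepsilon_{ij}\mid\mathcal F_{i-1})=0,\qquad \mathrm E(\varepsilon_{ij}\varepsilon_{ik}\mid\mathcal F_{i-1})=\sigma_{jk}\quad(j\ne k).$$
Here $\mathcal F_i$ is generated by the first $i$ rows, and the $\sigma_{jk}$ are constants. Variances and higher moments may change with $i$ and depend on the past. We test $H_0:\sigma_{jk}=0$ for all $j\neq k$ through the parameters $\theta_a=\sum_{j\ne k}\sigma_{jk}^a$.

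Call a statistic *invariant* if it is unchanged by $X\mapsto X+ZB'$ for every $B'$, and *unbiased* if its mean is $\theta_a$ throughout $\mathcal P$. When $Z$ is a column of ones, the statistics $\mathcal U(a)$ of He, Xu, Wu and Pan (2021) have both properties. Exact centering is what allows their null limit theorem to hold however fast $p$ grows.

Substituting residuals destroys this centering. For independent standard normal errors and $r_j=Mx_j$,
$$\mathrm E\sum_{j\ne k}\frac{\sum_{i\ne l}r_{ij}r_{ik}r_{lj}r_{lk}}{n(n-1)}=\frac{p(p-1)}{n(n-1)}\sum_iM_{ii}(1-M_{ii}).$$
With equal leverages and $q=n/2$, this is of order $p^2/n$, whereas the nominal standard deviation is of order $p/n$. We therefore ask: *for how many covariates does an invariant unbiased statistic of order $a$ exist, and what does the adjustment cost?*

**A Family of Covariate-Adjusted U-Statistics.** For $S\subset\{1,\dots,n\}$ write $x^S=\prod_{i\in S}x_i$, and let $\psi_a(x)=(x^S)_{|S|=a}$. The polynomial $\langle h,\psi_a(x)\rangle$ is unchanged by all shifts $x\mapsto x+Zb$ exactly when $h$ lies in
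$$\mathcal H_a=\Big\{h:\ \sum_{i\notin R}h_{R\cup\{i\}}\,z_i=0\ \text{ whenever }|R|=a-1\Big\}.$$
Let $\Pi_a$ be the orthogonal projection onto $\mathcal H_a$, let $d_a=\dim\mathcal H_a$, and let $\phi_a=\Pi_a\psi_a$. If $d_a>0$, define
$$K_a(x,y)=\frac{\langle\phi_a(x),\phi_a(y)\rangle}{d_a},\qquad \mathcal U_Z(a)=\sum_{j\ne k}K_a(x_j,x_k).$$

*Example 1.* Without covariates, $K_a(x,y)$ is the average of $x^Sy^S$ over all $a$-sets $S$.

*Example 2.* Let $r=Mx$ and $s=My$. Then $K_1(x,y)=r^\top s/m$. With $\circ$ the entrywise product and $+$ the pseudoinverse,
$$K_2(x,y)=\frac{(r^\top s)^2-(r\circ r)^\top(M\circ M)^+(s\circ s)}{2d_2},\qquad d_2=\binom{m+1}2-\operatorname{rank}(M\circ M).$$

**Related Literature.** Pesaran, Ullah and Yamagata (2008) and Lan et al. (2015) corrected the bias of second-order residual statistics. Feng et al. (2022) combined second-order and maximum statistics. Higher-order tests were developed further by Zhang, Wang and Shao (2025), and for factor pricing models by Zhao, Ma and Feng (2026). Wu et al. (2020) handled many nuisance coefficients by penalized estimation. To our knowledge, none of these gives exactly unbiased statistics of general order for unrestricted $B$ and $q$ comparable to $n$.

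Two special cases of the construction have close precedents. For $a=2$, the matrix $M\circ M$ appears in Hartley, Rao and Kiefer (1969) and Cattaneo, Jansson and Newey (2018). Chao, Swanson and Woutersen (2023) use zero-diagonal matrices that annihilate the covariates. For the intercept, Zhang (2026) represents related unbiased estimators through least-squares residuals of arrays indexed by subsets.

Finding $d_a$ is a Hilbert function problem for squares of linear forms. The value we obtain agrees to leading order with the prediction of Fröberg (1985) for generic quadrics. The results of Hochster and Laksov (1987) and Boij, Dannetun and Lundqvist (2026) reach degree three for quadrics, so we include a proof of what we need. Its splitting step comes from He, Li, Sun and Zhang (2019) on the quantum Lovász local lemma. Hermite zeros arise in a different regime in Boij and Lundqvist (2026).

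**Contributions.** We extend the asymptotic independence of the $\mathcal U(a)$ to arbitrary designs and heteroscedastic errors with four moments. We determine, to first order, the largest number of covariates and the smallest variance possible among *all* invariant unbiased statistics. We then show that the adjusted family can approach the power of the best invariant Gaussian test.

Section 2 treats covariance testing, Section 3 treats regression coefficients, and Section 4 discusses limitations. Proofs are in the Supplement. Orders are fixed throughout, $\mathcal A$ is a finite set of orders, and $C$ denotes constants that do not depend on $n$, $p$ or $Z$.

## 2. Main Example: Covariance Testing with Covariates

### 2.1. Asymptotic independence

**Proposition 2.1.** *Suppose $d_a>0$.*

1. *$\mathcal U_Z(a)$ is invariant and unbiased.*
2. *If all entries of $\mathcal E$ are independent and centered with $\operatorname{var}\varepsilon_{ij}=\sigma_{jj}$, then different orders are uncorrelated and $\operatorname{var}\mathcal U_Z(a)=2d_a^{-1}\sum_{j\ne k}\sigma_{jj}^a\sigma_{kk}^a$.*
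3. *If $Z$ is a column of ones and $n\ge2a$, then $\mathcal U_Z(a)=\mathcal U(a)$ and $d_a=\binom na-\binom n{a-1}$.*

The limit theorems use two conditions.

**Condition 2.1** (Moments). The rows of $\mathcal E$ are independent and centered, with $\operatorname{cov}(\varepsilon_{ij},\varepsilon_{ik})=\sigma_{jk}$ for $j\neq k$. Also $\mathrm E\varepsilon_{ij}^2\ge c_0>0$ and $\mathrm E\varepsilon_{ij}^4\le C$.

**Condition 2.2** (Dependence). There is a graph of bounded degree on $\{1,\dots,p\}$ such that two disjoint sets of columns with no edge between them are independent.

Adjacent columns may be dependent even under $H_0$. Define
$$\mathbb V(a)=2\sum_{j\ne k}K_a(x_j,x_k)^2,\qquad T_a=\mathcal U_Z(a)/\sqrt{\mathbb V(a)}.$$

**Theorem 2.1.** *Assume $H_0$ and Conditions 2.1 and 2.2. If $p\to\infty$ and $d_a\to\infty$ for each $a\in\mathcal A$, then $(T_a)_{a\in\mathcal A}\xrightarrow{D}\mathcal N(0,I)$.*

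*Remark 2.1.* The number $d_a$ plays the role of degrees of freedom. Fix $Z$, and let the entries of $\mathcal E$ be i.i.d. and standardized. Applying the multivariate central limit theorem to $\sum_j\phi_a(\varepsilon_j)$ shows that the variables $d_a\{1+\mathcal U_Z(a)/p\}$ converge to independent $\chi^2_{d_a}$ variables. So the requirement $d_a\to\infty$ cannot be dropped.

### 2.2. The number of covariates

Let $\mathrm{He}_a$ be the monic Hermite polynomial for the standard normal law, with largest zero $\tau_a$. Put
$$e_a(\tau)=\tau^{-a}\,\mathrm{He}_a(\tau),\qquad e_a(\infty)=1.$$
Write $\operatorname{var}_0$ for variance when the entries of $\mathcal E$ are i.i.d. standard normal, so that $\operatorname{var}_0\mathcal U_Z(a)=2p(p-1)/d_a$. A design is *generic* if it avoids a Lebesgue-null set specified in Section A.3.

**Theorem 2.2.** *Fix $a\ge2$. Let $n\to\infty$ and $m/\sqrt{2n}\to\tau\in[0,\infty]$, with $p\ge2$ arbitrary.*

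1. *If $\tau>\tau_a$, every sequence of designs satisfies $\liminf a!\,d_a/m^a\ge e_a(\tau)>0$.*
2. *If $\tau>\tau_a$ and the designs are generic, then*
$$\inf_T\operatorname{var}_0T\ \sim\ \operatorname{var}_0\mathcal U_Z(a)\ \sim\ \frac{2\,a!\,p(p-1)}{m^a\,e_a(\tau)},$$
*where the infimum is over all invariant unbiased statistics. Genericity is unnecessary if $\tau=\infty$.*
3. *If $\tau<\tau_a$ and the designs are generic, then for all large $n$ no invariant unbiased statistic exists.*

| $a$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\tau_a$ | 1 | 1.732 | 2.334 | 2.857 | 3.324 |

In particular, the six finite orders recommended by He et al. (2021) are all available for large $n$ whenever $q\le n-4.71\sqrt n$.

The next result gives a finite-sample bound. It also shows that the scale $\sqrt n$ is already necessary for independent Gaussian rows. Put $D_a=\binom{m+a-1}a$.

**Proposition 2.2.** *Let $a\ge 2$.*

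1. *Every design satisfies $1-a(a-1)n/m^2\le d_a/D_a\le1$. Any invariant statistic with mean $\theta_a$ for all i.i.d. centered Gaussian rows has $\operatorname{var}_0\ge2p(p-1)/D_a$.*
2. *If $Z$ is generic and $\binom{m+1}2\le n$, no invariant statistic has mean $\theta_a$ for all laws in $\mathcal P$ with independent Gaussian rows.*

Thus $e_a(\tau)$ is the efficiency that remains when homoscedasticity and normality are given up.

### 2.3. Power analysis

**Condition 2.3** (Local alternatives). For each $a\in\mathcal A$, $\sum_{j\ne k}|\sqrt m\,\sigma_{jk}|^a=O(p)$ and $\max_{j\ne k}|\sqrt m\,\sigma_{jk}|^a=o(p)$.

**Theorem 2.3.** *Assume Conditions 2.1–2.3, $p\to\infty$, and $d_a\to\infty$ for $a\in\mathcal A$. Then $\mathbb V(a)/\operatorname{var}\mathcal U_Z(a)\xrightarrow{P}1$ and*
$$\Big(\{\mathcal U_Z(a)-\theta_a\}/\sqrt{\mathbb V(a)}\Big)_{a\in\mathcal A}\xrightarrow{D}\mathcal N(0,I).$$
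*The variance is of order $p^2/d_a$. It is asymptotic to $2p^2/d_a$ if all entries of $\mathcal E$ have variance one.*

For example, take unit variances and $J$ nonzero off-diagonal entries equal to $\rho$. Order $a$ reaches a mean-to-standard-deviation ratio $\kappa/\sqrt2$ at
$$\rho_a\sim(\kappa p/J)^{1/a}\,d_a^{-1/(2a)}.$$
If $m^2/n\to\infty$, this is the formula of He et al. (2021) for Gaussian data with $n$ replaced by $n-q$. Their comparison of the orders then carries over. For finite $\tau>\tau_a$ and generic designs, $\rho_a$ is larger by the factor $e_a(\tau)^{-1/(2a)}$.

We can also compare the family with arbitrary invariant tests. Let the rows of $\mathcal E$ be i.i.d. $\mathcal N(0,\Sigma)$ with unit variances. Under the alternative, $N$ disjoint pairs of variables have correlation $c/\sqrt m$, and all other correlations vanish. Suppose $c>0$ is fixed and $2N/p\to\gamma\in(0,1)$. Put
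$$\lambda_a=\frac{\gamma c^a}{\sqrt{2\,a!}},\qquad\lambda_{(A)}^2=\sum_{a=1}^A\lambda_a^2,\qquad\lambda^2=\lim_{A\to\infty}\lambda_{(A)}^2=\frac{\gamma^2(e^{c^2}-1)}2.$$

**Theorem 2.4.** *Let $n,p\to\infty$ and $m^2/n\to\infty$, with arbitrary designs.*

1. *The test that rejects when $\sum_{a\le A}\lambda_aT_a>z_{1-\alpha}\lambda_{(A)}$ has limiting power $1-\Phi(z_{1-\alpha}-\lambda_{(A)})$, wherever the pairs lie.*
2. *For any invariant tests of asymptotic level $\alpha$ at $\Sigma=I$, the power averaged over the locations of the pairs has limit superior at most $1-\Phi(z_{1-\alpha}-\lambda)$.*

The competitors in part 2 may know $c$, $N$ and the error distribution. The test in part 1 uses only $c$, and it keeps its level under all null laws in Theorem 2.1.

### 2.4. Adaptive testing and computation

By Theorem 2.1, the $p$-values $p_a=1-\Phi(T_a)$ are asymptotically independent and uniform under $H_0$. Both combinations used by He et al. (2021) therefore remain valid. One rejects if $\min_ap_a<1-(1-\alpha)^{1/|\mathcal A|}$, or compares $-2\sum_a\log p_a$ with $\chi^2_{2|\mathcal A|}$.

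The projection $\Pi_a$ depends only on the design and costs $n^{O(a)}$ operations. After that, the identity $d_a\,\mathcal U_Z(a)=\|\sum_j\phi_a(x_j)\|^2-\sum_j\|\phi_a(x_j)\|^2$ makes the cost of $\mathcal U_Z(a)$ linear in $p$.

## 3. Another High-Dimensional Example: Regression Coefficients

He et al. (2021) leave score tests with high-dimensional nuisance parameters for future work. The same kernels handle the linear model
$$y=Zb+X\beta+\eta,\qquad H_0:\beta=0,$$
with no restriction on $b$. Let $X=ZB+\mathcal E$ as before. Let $\eta$ be independent of $\mathcal E$, with independent centered entries obeying the moment bounds of Condition 2.1.

If the rows of $\mathcal E$ are independent with common covariance matrix $\Sigma$, then $\sum_jK_a(y,x_j)$ has mean exactly $\sum_j(\Sigma\beta)_j^a$. To standardize it, put
$$S_a=\sum_j\phi_a(x_j),\qquad R_a=\sqrt{d_a}\,\frac{\langle\phi_a(y),S_a\rangle}{\|\phi_a(y)\|\,\|S_a\|}.$$

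**Theorem 3.1.** *Assume $\beta=0$, Conditions 2.1 and 2.2, and that the row covariance matrices of $\mathcal E$ have eigenvalues at least $c_0$. Assume that either these matrices are all equal or the $\eta_i$ have equal variances. If $n,p\to\infty$ and $\liminf m/\sqrt{2n}>\max_{a\in\mathcal A}\tau_a$, then $(R_a)_{a\in\mathcal A}\xrightarrow{D}\mathcal N(0,I)$.*

## 4. Discussion

Exact adjustment costs asymptotically only the $q$ degrees of freedom spent on the regression, until just $O(\sqrt n)$ remain. For generic designs the orders then disappear one at a time, the highest first.

Several questions remain open. First, Theorem 2.2 requires unbiasedness under conditional heteroscedasticity. If it is required only for independent rows, our results place the critical constant in $[1,\tau_a]$, which determines it only for $a=2$. Second, the threshold concerns exact unbiasedness. It does not rule out approximate tests when $p$ is restricted. Third, Condition 2.2 does not cover all the mixing and elliptical models of He et al. (2021), and we have not treated the maximum statistic. Finally, we report no simulations. High orders with unstructured designs will need faster algorithms.

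## Supplement

### A. Proofs

Write $j\sim k$ if $j=k$ or the two indices are adjacent in the graph of Condition 2.2. By invariance we may take $B=0$.

#### A.1. Proof of Proposition 2.1

Invariance follows from the definition of $\mathcal H_a$. For $j\ne k$, condition on the rows before the largest index of $S\cup S'$. That row contributes $\sigma_{jk}$ if its index lies in both sets, and zero otherwise. By induction,
$$\mathrm E\,\varepsilon_j^S\varepsilon_k^{S'}=\sigma_{jk}^{|S|}\,\mathbf 1\{S=S'\}.\tag{A.1}$$
Hence $\mathrm EK_a(x_j,x_k)=\sigma_{jk}^a\operatorname{tr}(\Pi_a)/d_a=\sigma_{jk}^a$. For independent rows this needs only second moments, and distinct monomials are also orthogonal when $j=k$.

In part 2, therefore, $\mathrm E\phi_a(\varepsilon_j)\phi_b(\varepsilon_j)^\top$ equals $\sigma_{jj}^a\Pi_a$ if $a=b$ and zero otherwise. Kernels of distinct unordered pairs are uncorrelated, and the assertions follow.

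In part 3, the constraints defining $\mathcal H_a$ form the inclusion matrix of $(a-1)$-sets in $a$-sets. This matrix has rank $\binom n{a-1}$ when $n\ge 2a$ (Gottlieb, 1966). Both $K_a$ and the corresponding summand of $\mathcal U(a)$ are symmetric in the rows. Both have mean $\sigma^a$ for i.i.d. rows from any finitely supported bivariate law. Their difference has a mean that is a polynomial in the probabilities of the support points and vanishes identically. Its coefficients are positive multiples of the values of the difference, so the difference is zero (Halmos, 1946). ∎

#### A.2. Proof of Theorems 2.1 and 2.3

Theorem 2.1 is a special case of Theorem 2.3. Since $d_a\le D_a\le Cm^a$ (Section A.3), we have $m\to\infty$. Condition 2.3 then gives $\theta_a=o(p)$.

Let $\Psi_j=(\phi_a(\varepsilon_j))_{a\in\mathcal A}\in\bigoplus_a\mathcal H_a$. By Section A.1, $\Gamma=p^{-1}\operatorname{cov}(\sum_j\Psi_j)$ is block diagonal with blocks
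$$\Gamma_a=p^{-1}\Big(\sum_jG_{a,j}+\theta_aI\Big),\qquad G_{a,j}=\operatorname{cov}\phi_a(\varepsilon_j).$$
The eigenvalues of $G_{a,j}$ on $\mathcal H_a$, and eventually those of $\Gamma_a$, are bounded away from $0$ and $\infty$. Thus
$$s_a^2:=2p^2\operatorname{tr}(\Gamma_a^2)/d_a^2\asymp p^2/d_a,$$
and $s_a^2\sim2p^2/d_a$ for unit variances.

*Adjacent pairs.* Their contribution to $\mathcal U_Z(a)$ has mean $\theta_a$. Each term is independent of all but boundedly many others. By Lemma B.1, the variance of their sum, and the sum of their variances, are at most
$$\frac C{d_a}\sum_{j\sim k,\ j\ne k}\{1+(m\sigma_{jk}^2)^{a-1}\}=o(s_a^2).\tag{A.2}$$
Indeed, for $a\geq2$ we have $\sum|\sqrt m\sigma_{jk}|^{2a-2}\le(\sum|\sqrt m\sigma_{jk}|^a)^{2-2/a}=O(p^{2-2/a})$. For $a=1$ the sum in (A.2) is $O(p)$.

*Nonadjacent pairs.* Fix constants with $\sum_at_a^2=1$. The contribution of these pairs to $\sum_at_a\mathcal U_Z(a)/s_a$ is the variable $W$ of Lemma B.2 with
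$$\Lambda=\bigoplus_at_a\{2\operatorname{tr}(\Gamma_a^2)\}^{-1/2}I_{\mathcal H_a}.$$
Here $\|\Lambda\|_F\le C$, $\|\Lambda\|_{\rm op}\to0$ and $2\operatorname{tr}(\Lambda\Gamma\Lambda\Gamma)=1$. Lemma B.1 supplies the moment hypothesis. Lemma B.2 and the Cramér–Wold device give joint normality with normalization $s_a$, and also $\operatorname{var}\mathcal U_Z(a)\sim s_a^2$.

*Variance estimation.* The nonadjacent part of $\mathbb V(a)$ has mean $2d_a^{-2}\sum_{j\not\sim k}\operatorname{tr}(G_{a,j}G_{a,k})\sim s_a^2$. Lemma B.2 gives $\mathrm EK_a^4\le C/d_a^2$ for these pairs. Only $O(p^3)$ pairs of terms are dependent, so its variance is $O(p^3/d_a^2)=o(s_a^4)$. The adjacent part is nonnegative. By (A.2), its mean is $o(s_a^2)+2\sum_{j\ne k}\sigma_{jk}^{2a}$, and the last sum is $o(p^2/m^a)=o(s_a^2)$ by Condition 2.3. ∎

#### A.3. Proof of Theorem 2.2 and Proposition 2.2

*Step 1: the dimension.* Let the columns of $Q$ be an orthonormal basis of the range of $M$, and let $u_1,\dots,u_n\in\mathbb R^m$ be its rows. Invariant functions of $x$ have the form $f(Q^\top x)$. A polynomial of this form is affine in $x_i$ exactly when $\partial_{u_i}^2f=0$. Hence
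$$d_a=\dim\{f\text{ homogeneous of degree }a\text{ on }\mathbb R^m:\ \partial_{u_i}^2f=0\text{ for all }i\}.\tag{A.3}$$
Each $i$ imposes at most $D_{a-2}\le a(a-1)D_a/m^2$ linear conditions. This proves the first claim of Proposition 2.2(1).

Let $\delta_a(m,n)$ be the minimum of (A.3) over all lists of $n$ vectors in $\mathbb R^m$. A matrix with polynomial entries has maximal rank outside a proper algebraic set. So the minimum is attained by almost every list, and finitely many such minima can be attained simultaneously.

Call $Z$ *generic* if any $m$ of the $u_i$ span $\mathbb R^m$, and every sublist attains the corresponding minimum in degrees $2$ and $a$. These properties are unchanged by an invertible linear map of $\mathbb R^m$. They hold for almost every residual space, and hence for almost every $Z$.

We have $d_a\ge\delta_a(m,n)$, with equality for generic designs. Lemma B.5 now gives Theorem 2.2(1) and the second equivalence in Theorem 2.2(2). For $\tau=\infty$ both follow, for every design, from the bound just proved.

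*Step 2: a variance bound.* Let $T$ be invariant and unbiased. For $j<k$, let $g_{jk}(v,w)$ be its mean when $x_j=Qv$ and $x_k=Qw$ are fixed and all other entries are i.i.d. standard normal.

Let $(H_\nu)$ be the orthonormal Hermite basis on $\mathbb R^m$. By Mehler's formula, correlation $\rho$ between the two columns gives the likelihood ratio
$$L_\rho(v,w)=\sum_{b\ge0}\rho^b\ell_b(v,w),\qquad\ell_b(v,w)=\sum_{|\nu|=b}H_\nu(v)H_\nu(w).\tag{A.4}$$
If $g_{jk}$ is square integrable, unbiasedness gives $\langle g_{jk},L_\rho\rangle=2\rho^a$ for $|\rho|<1$. Therefore $\langle g_{jk},\ell_a\rangle=2$.

Suppose that the component $g_{jk}^{(a)}$ of Hermite bidegree $(a,a)$ lies in $\mathcal G\otimes\mathcal G$, where $\mathcal G$ is a $\delta$-dimensional subspace of the $a$th Hermite space. The projection of $\ell_a$ onto $\mathcal G\otimes\mathcal G$ has squared norm $\delta$. Hence
$$4\le\delta\,\|g_{jk}^{(a)}\|^2.\tag{A.5}$$
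If $\operatorname{var}_0T<\infty$, these components are projections of $T$ onto mutually orthogonal spaces of centered variables. So
$$\operatorname{var}_0T\ge2p(p-1)/\delta.\tag{A.6}$$
We may always take $\delta=D_a$, and this uses only i.i.d. Gaussian rows. That completes Proposition 2.2(1) and the case $\tau=\infty$.

*Step 3: the structure of unbiased statistics.* Let $\tau<\infty$ and let $Z$ be generic. Eventually $n\ge2m$. Fix $j<k$, $i>m$ and $v,w\in\mathbb R^m$. Write $v=\sum_{l\le m}b_lu_l$ and $w=\sum_{l\le m}b_l'u_l$.

Define columns $j$ and $k$ as follows. In rows $l\le m$ they equal $(\pm b_l,\pm b_l')$, with all signs independent and fair. On the event that these rows equal $(b_l,b_l')$ for every $l\le m$, row $i$ equals $(\xi,0)$, where $\xi$ is an independent centered two-point variable. All remaining entries of the two columns are zero. The other columns are independent and standard normal.

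This law belongs to $\mathcal P$ and has $\theta_a=0$, as does the law with $\xi=0$. Subtracting the two means of $T$ gives
$$\mathrm E\,g_{jk}(v+\xi u_i,w)=g_{jk}(v,w),$$
and all these values are finite. Varying the two support points shows that $s\mapsto g_{jk}(v+su_i,w)$ is affine. The same holds in the second argument.

The vectors $u_i$ with $i>m$ contain a basis, so $g_{jk}$ is a polynomial. It lies in $F\otimes F$, where $F$ is the space of polynomials annihilated by $\partial_{u_i}^2$ for all $i>m$.

The space $F$ is graded and closed under differentiation. It is therefore preserved by $e^{\pm\Delta/2}$, where $\Delta$ is the Laplacian. Since $e^{-\Delta/2}$ maps monomials to Hermite polynomials, Step 2 applies with $\delta=\delta_a(m,n-m)$.

Now $m/\sqrt{2(n-m)}\to\tau$. If $\tau>\tau_a$, Lemma B.5 gives $\delta\sim d_a$, and (A.6) proves part 2. If $\tau<\tau_a$, it gives $\delta=0$ eventually, which contradicts (A.5). (When $m$ stays bounded, $\delta=0$ because the squares span all quadratic forms.) This proves part 3.

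*Step 4: independent Gaussian rows.* Under the hypothesis of Proposition 2.2(2), the matrices $u_iu_i^\top$ span the symmetric matrices. By varying the row variances, we can give $(Q^\top x_1,Q^\top x_2)$ any covariance
$$\begin{pmatrix}\Omega_1&\sigma I\\ \sigma I&\Omega_2\end{pmatrix}$$
with $(\Omega_1,\Omega_2,\sigma)$ near $(I,I,0)$.

The operator $\partial_\sigma^2$ multiplies the characteristic function by $(s^\top t)^2=\sum_{l,l'}s_ls_{l'}t_lt_{l'}$. On the density it therefore agrees with a fixed linear combination of the operators $\partial_{(\Omega_1)_{ll'}}\partial_{(\Omega_2)_{ll'}}$. We may differentiate $\mathrm Eg_{12}$ under the integral, because $g_{12}$ is integrable under $\mathcal N(0,2I)$. As $\mathrm Eg_{12}=2\sigma^a$ does not depend on $\Omega_1$ or $\Omega_2$, we obtain $\partial_\sigma^2\sigma^a\equiv0$. This is false for $a\ge2$. ∎

#### A.4. Proof of Theorem 2.4

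Here $d_a\sim m^a/a!$. By Theorem 2.3, $\mathbf T=(T_1,\dots,T_A)$ converges to $G\sim\mathcal N(0,I)$ under the null and to $G+(\lambda_1,\dots,\lambda_A)$ under the alternative. This proves part 1.

For part 2 we compare second moments, as in Janson (1995). Invariant tests are functions of $Q^\top X$, which has $m$ i.i.d. Gaussian rows. Let $L$ be its likelihood ratio, averaged over all matchings with $N$ edges, and put $\rho=c/\sqrt m$.

The union of two matchings consists of paths and alternating cycles, with a shared edge counted as a cycle of length two. By (A.4), a path contributes the factor $1$ to $\mathrm E_0L^2$. A cycle of length $2l$ contributes $(1-\rho^{2l})^{-m}=:1+w_l$.

Expand the product of these factors. Fix the first matching, and consider collections of $k_l$ disjoint cycles of length $2l$, with $s=\sum_l lk_l$. With $(\cdot)_s$ the falling factorial, there are $2^s(N)_s\prod_l\{(2l)^{k_l}k_l!\}^{-1}$ such collections. The second matching completes a given one with probability $2^s(N)_s/(p)_{2s}$. Hence
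$$\mathrm E_0L^2=\sum_{(k_l):\,s\le N}\frac{4^s(N)_s^2}{(p)_{2s}}\prod_l\frac{(w_l/2l)^{k_l}}{k_l!}.$$
The first fraction is at most one when $2N<p$, and it tends to $\gamma^{2s}$. Also $w_1\to e^{c^2}-1$ and $\sum_{l\ge2}w_l\to0$. Dominated convergence gives $\mathrm E_0L^2\to e^{\lambda^2}$.

Let $g(z)=\exp(\sum_{a\le A}\lambda_az_a-\lambda_{(A)}^2/2)$ and $g_b=\min(g,b)$. The two limit laws of $\mathbf T$ give
$$\mathrm E_0\{L-g_b(\mathbf T)\}^2\to e^{\lambda^2}-2\mathrm E\,g(G)g_b(G)+\mathrm E\,g_b(G)^2.$$
The right side tends to $e^{\lambda^2}-e^{\lambda_{(A)}^2}$ as $b\to\infty$. For any test $\varphi$ and any $\kappa>0$,
$$\mathrm E_0\varphi L\le\kappa\,\mathrm E_0\varphi+\mathrm E_0\{g_b(\mathbf T)-\kappa\}_++\|L-g_b(\mathbf T)\|_2.$$
Choose $\kappa$ with $P\{g(G)>\kappa\}=\alpha$. Then $\kappa\alpha+\mathrm E\{g(G)-\kappa\}_+=1-\Phi(z_{1-\alpha}-\lambda_{(A)})$. Let $n,p\to\infty$, then $b\to\infty$, and then $A\to\infty$. ∎

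#### A.5. Proof of Theorem 3.1

Under $H_0$ we have $\phi_a(y)=\phi_a(\eta)$. Also $d_a\asymp m^a$, by Theorem 2.2(1) for $a\ge2$ and because $d_1=m$.

The vectors $S_a$ are uncorrelated. The operator $\Gamma_a=p^{-1}\operatorname{cov}S_a$ is the compression to $\mathcal H_a$ of a diagonal matrix. Its entry at $S$ is $p^{-1}\mathbf 1^\top(\circ_{i\in S}\Sigma_i)\mathbf 1$, where $\Sigma_i$ is the covariance matrix of row $i$. By Schur's product theorem and Condition 2.2, these entries lie in $[c_0^a,C]$.

By Lemma B.1, both $\|\phi_a(\eta)\|^2$ and $\langle\phi_a(\eta),\Gamma_a\phi_a(\eta)\rangle$ have variance $O(d_am^{a-1})=o(d_a^2)$. Their means are of order $d_a$. Either $\Gamma_a$ or $\operatorname{cov}\phi_a(\eta)$ is a multiple of the identity on $\mathcal H_a$, so
$$\frac{\langle\phi_a(\eta),\Gamma_a\phi_a(\eta)\rangle}{\|\phi_a(\eta)\|^2}=\frac{\operatorname{tr}\Gamma_a}{d_a}\{1+o_P(1)\}.$$
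In $\|S_a\|^2$, the terms with $j\sim k$ contribute variance $O(pd_a^2)$ and the others $O(p^2d_a)$, by Lemma B.2. Hence $\|S_a\|^2=p\operatorname{tr}(\Gamma_a)\{1+o_P(1)\}$.

Up to a factor $1+o_P(1)$, then, $R_a$ is $\langle\phi_a(\eta),S_a\rangle$ divided by its standard deviation given $\eta$. Conditionally on $\eta$, any unit linear combination of these ratios has variance one. It is a sum of $p$ centered terms with a dependency graph of bounded degree. By Lemma B.1, the terms have third absolute moments $O(p^{-3/2})$, uniformly in $\eta$. Such a sum is within $O(p^{-1/2})$ of $\mathcal N(0,1)$ in Kolmogorov distance (Chen and Shao, 2004, Theorem 2.7). ∎

### B. Auxiliary Lemmas

#### B.1. Lemmas for the limit theorems

**Lemma B.1.** *Let $(x_i,y_i)$, $i\le n$, be independent centered pairs with bounded fourth moments.*

1. *$\mathrm E(\sum_{|S|\le a}h_Sx^S)^4\le C\|h\|^4$.*
2. *If $|\mathrm Ex_iy_i|\le s$ for all $i$ and $0\preceq G\preceq\Pi_a$, then*
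$$\operatorname{var}\{\psi_a(x)^\top G\psi_a(y)\}\le Cd_a\sum_{b=0}^{a-1}(ms^2)^b.$$

*Proof.* For part 1, group the monomials by their largest index, writing $f=h_\emptyset+\sum_ix_if_i$. The inequalities of Burkholder and Minkowski give $\|f\|_4^2\le C(h_\emptyset^2+\sum_i\|f_i\|_4^2)$. Induct on the degree.

For part 2, write $x_iy_i=\sigma_i+\zeta_i$ with $\zeta_i$ centered. Put $w_{S,S'}=\zeta^{S\cap S'}x^{S\setminus S'}y^{S'\setminus S}$. Let $\partial_R=\prod_{i\in R}\partial_i$ act on coefficient vectors of multilinear polynomials. Expanding gives
$$\psi_a(x)^\top G\psi_a(y)=\sum_{b=0}^a\ \sum_{|S|=|S'|=a-b}G^{(b)}_{S,S'}\,w_{S,S'},\qquad G^{(b)}=\sum_{|R|=b}\sigma^R\,\partial_RG\,\partial_R^\top.$$
The term $b=a$ is constant. The $w_{S,S'}$ have bounded second moments, and two of them are orthogonal unless their unions $S\cup S'$ coincide. Each union arises boundedly often. So the variance is at most $C\sum_{b<a}\|G^{(b)}\|_F^2$.

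Let $P_b=\sum_{|R|=b}\partial_R\Pi_a\partial_R^\top$. Then $-s^bP_b\preceq G^{(b)}\preceq s^bP_b$, which implies $\|G^{(b)}\|_F\le s^b\|P_b\|_F$. Also $\operatorname{tr}P_b=\binom abd_a$. Since $\partial_i^2=0$ on multilinear polynomials,
$$b!\,P_b=\sum_{i_1,\dots,i_b}(\partial_{i_1}\cdots\partial_{i_b})\,\Pi_a\,(\partial_{i_1}\cdots\partial_{i_b})^\top.$$
This sum is unchanged if the coordinate directions are replaced by any orthonormal basis of $\mathbb R^n$. Choose one with $q$ vectors in the column space of $Z$. Derivatives along these vectors annihilate $\mathcal H_a$, so at most $m^b$ terms remain. Each has norm at most $a^b$, because $\sum_i\partial_i^\top\partial_i$ is multiplication by the degree. Therefore $\|P_b\|_F^2\le\|P_b\|_{\rm op}\operatorname{tr}P_b\le Cm^bd_a$. ∎

**Lemma B.2.** *Let $\Psi_1,\dots,\Psi_p$ be centered random vectors with the dependence structure of Condition 2.2, and suppose $\mathrm E\langle h,\Psi_j\rangle^4\le C\|h\|^4$ for all $h$. Let $\Lambda$ be symmetric with $\|\Lambda\|_F\le C$. Put*
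$$\xi_{jk}=\langle\Psi_j,\Lambda\Psi_k\rangle/p,\qquad W=\sum_{j\not\sim k}\xi_{jk},\qquad\Gamma=p^{-1}\operatorname{cov}\Big(\sum_j\Psi_j\Big).$$
*Then $\mathrm E\|\Lambda\Psi_j\|^4\le C$, $\|\xi_{jk}\|_4\le C/p$ for $j\not\sim k$, and $\mathrm EW^2=2\operatorname{tr}(\Lambda\Gamma\Lambda\Gamma)+O(1/p)$. If $p\to\infty$, $\|\Lambda\|_{\rm op}\to0$ and $\mathrm EW^2\to1$, then $W\xrightarrow{D}\mathcal N(0,1)$.*

*Proof.* Minkowski's inequality, applied to the squared coordinates of $\Lambda\Psi_j$, gives the first bound. Conditioning on $\Psi_k$ gives the second.

In a product of $\xi$'s, join two index positions when their values are related by $\sim$. The product has mean zero if some position is isolated. There are $O(p^b)$ tuples with $b$ connected components.

In $\mathrm EW^2$, the connected tuples contribute $O(1/p)$. The remaining nonzero terms come from the two ways of pairing the positions of one factor with those of the other. After $O(p)$ missing terms of size $O(p^{-2})$ are restored, each way sums to $\operatorname{tr}(\Lambda\Gamma\Lambda\Gamma)$.

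For normality we use Stein's method. Put $Y_j=\sum_{k\not\sim j}\xi_{jk}$. In $\mathrm EY_j^4$, only the $O(p^2)$ quadruples of $k$'s with no isolated member contribute. So $\|Y_j\|_4\le Cp^{-1/2}$.

Let $\Delta_j$ be the sum of the terms of $W$ that involve an index related to $j$. It equals $2\sum_{j'\sim j}Y_{j'}$ up to boundedly many terms of $W$, so $\|\Delta_j\|_4\le Cp^{-1/2}$. Conditioning on $(\Psi_k)_{k\not\sim j}$ shows that $\mathrm EY_jf(W-\Delta_j)=0$. For $f$ with two bounded derivatives, Taylor's formula gives
$$\mathrm EWf(W)=\mathrm E\Xi f'(W)+O(p^{-1/2}),\qquad\Xi=\sum_jY_j\Delta_j.$$
Taking $f$ to be the identity, for which there is no remainder, gives $\mathrm E\Xi=\mathrm EW^2$. It remains to show that $\operatorname{var}\Xi\to0$.

Up to $O(p^{-1/2})$ in $L^2$, we have $\Xi=2\sum\xi_{jk}\xi_{j'l}$. The sum is over $j\sim j'$ and over $k,l$ at graph distance more than two from $j$. Each term has $L^2$ norm $O(p^{-2})$.

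There are $O(p^2)$ terms with $k\sim l$, each dependent on $O(p)$ others. Their sum has variance $O(1/p)$.

For the terms with $k\not\sim l$, expand the second moment, and mark the second copy of each index with a bar. Tuples with at most three components contribute $O(1/p)$. Suppose there are at least four components and none of $k,l,\bar k,\bar l$ is isolated. Then the components must be $\{j,j'\}$, $\{\bar j,\bar j'\}$, and two pairs matching $\{k,l\}$ with $\{\bar k,\bar l\}$.

By independence, such a term equals $p^{-4}\operatorname{tr}(\Lambda G_1\Lambda G_2\Lambda G_3\Lambda G_4)$, where the $G_i$ are cross-covariance matrices of bounded norm. This is $O(p^{-4}\|\Lambda\|_{\rm op}^2)$. Hence $\operatorname{var}\Xi=O(p^{-1}+\|\Lambda\|_{\rm op}^2)$. ∎

#### B.2. Lemmas for Theorem 2.2

For a finite set $J$ and $x\in\mathbb R^J$, define the matching polynomial
$$\mu_J(x)=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{v\text{ unmatched}}x_v,$$
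where $\mathcal M$ runs over the partial matchings of $J$. It satisfies
$$\mu_J=x_o\,\mu_{J-o}-\sum_{j\in J-o}\mu_{J-o-j}\qquad(o\in J).\tag{B.1}$$
When all $x_v$ equal $x$, this is the Hermite recursion, so $\mu_J=\mathrm{He}_{|J|}(x)$ (Heilmann and Lieb, 1972).

Given real spaces $V_v$, $v\in J$, choose for each pair $\{v,w\}$ a subspace $W_{vw}\subset V_v\otimes V_w$ spanned by $r$ decomposable tensors, some possibly zero. Let $N_J$ be the smallest possible dimension of
$$\bigotimes_{v\in J}V_v\Big/\sum_{\{v,w\}}\Big(W_{vw}\otimes\bigotimes_{l\ne v,w}V_l\Big).$$
The minimum is attained by almost every choice. The next lemma adapts the theorem of He, Li, Sun and Zhang (2019) to decomposable tensors.

**Lemma B.3.** *Let $r\to\infty$ and $\dim V_v/\sqrt r\to x_v$. If $\mu_I(x)>0$ for every $I\subset J$, then $\limsup r^{-|J|/2}N_J\le\mu_J(x)$.*

*Proof.* Put $\varrho(I,j)=\mu_I/\mu_{I-j}>0$. By (B.1),
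$$\varrho(I,j)=x_j-\sum_{l\in I-j}1/\varrho(I-j,l).$$
Induction on the size of the larger set shows that $\varrho(I,j)$ decreases as $I$ grows.

We now induct on $|J|$, the cases $|J|\le1$ being trivial. Fix $o\in J$ and let $J'=J-o$. The inequality $\mu_J>0$ says that $\sum_{j\in J'}1/\varrho(J',j)<x_o$. Choose $0<s_j<\varrho(J',j)$ with $\sum_j1/s_j<x_o$.

For $j\in I\subset J'$, replacing $x_j$ by $x_j-s_j$ changes $\mu_I$ to $\mu_I-s_j\mu_{I-j}$. This is positive by the monotonicity above. So the induction hypothesis applies to $J'$ after any one such replacement.

Choose $U_j\subset V_j$ of dimension $\lfloor s_j\sqrt r\rfloor$. Split $V_o=E_0\oplus\bigoplus_jE_j$ with $\dim E_j=\lfloor r/\dim U_j\rfloor$, and set $W_{oj}=E_j\otimes U_j$. The quotient becomes
$$(E_0\otimes\mathcal Q_0)\oplus\bigoplus_j(E_j\otimes\mathcal Q_j).$$
Here $\mathcal Q_0$ is the quotient for $J'$, and $\mathcal Q_j$ is the same quotient with $V_j$ replaced by $V_j/U_j$. Almost every choice of the remaining tensors minimizes all these dimensions at once. The limit superior is therefore at most
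$$\Big(x_o-\sum_j\frac1{s_j}\Big)\mu_{J'}+\sum_j\frac{\mu_{J'}-s_j\mu_{J'-j}}{s_j}=\mu_J.\qquad∎$$

The next lemma is in the spirit of the hyperplane restriction theorem of Green (1989).

**Lemma B.4.** *Let $F$ be a space of real forms of degree $a\ge2$ with dimension $k\ge1$. For some real $u$, the rank of $\partial_u^2$ on $F$ is at least $k^{1-2/a}$.*

*Proof.* Let $b$ be the largest rank. It is the same over real and complex $u$, since minors are polynomials in $u$. Consider the $k$-dimensional complex spaces of forms on which every $\partial_u^2$ has rank at most $b$. They form a nonempty, closed, $GL_m$-invariant subset of a Grassmannian.

A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point (Borel, 1991, Theorem 10.4). So one of these spaces is fixed by the triangular group. It is spanned by a set of $k$ monomials, and this set is closed under replacing any factor by the first variable $y_1$.

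Let $k'$ be the number of monomials of degree $a-2$ that divide a member of the set. Multiplying any of them by $y_1^2$ gives a member of the set. Hence $\partial_1^2$ has rank at least $k'$, and $b\ge k'$. This settles $a=2$.

For $a\ge3$, encode the $k$ monomials as nondecreasing $a$-tuples. Each of the $\binom a2$ projections that delete two coordinates takes at most $k'$ values. Each coordinate survives in $\binom{a-1}2$ of them. Shearer's projection inequality (Chung et al., 1986) gives $k^{\binom{a-1}2}\le(k')^{\binom a2}$, that is, $k'\ge k^{1-2/a}$. ∎

**Lemma B.5.** *Fix $a\ge2$, and let $m\to\infty$ with $2n/m^2\to t\in[0,\infty]$. Put $t_a=\tau_a^{-2}$ and $f_a(t)=e_a(t^{-1/2})$. If $t\le t_a$, then $a!\,\delta_a(m,n)/m^a\to f_a(t)$. If $t>t_a$, then $\delta_a(m,n)=0$ eventually.*

*Proof. Upper bound.* By duality, (A.3) is the dimension of the degree-$a$ part of $\operatorname{Sym}(\mathbb R^m)/(u_1^2,\dots,u_n^2)$. Let $0<t<t_a$ and $\tau=t^{-1/2}$.

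Fix an integer $L>\max(a,\tau^2)$, and split $\mathbb R^m=V_1\oplus\dots\oplus V_L$ as evenly as possible. Use $n_0\sim m^2/(2L)$ squares to span $\bigoplus_v\operatorname{Sym}^2V_v$. Modulo these squares, the degree-$a$ part is
$$\bigoplus_{|J|=a}\ \bigotimes_{v\in J}V_v.$$
Moreover $(u+u')^2\equiv2uu'$ for $u\in V_v$ and $u'\in V_w$. The remaining squares can therefore supply $r=\lfloor(n-n_0)/\binom L2\rfloor$ arbitrary decomposable tensors for each pair of blocks. We have
$$\frac{\dim V_v}{\sqrt r}\to x_L:=\tau\sqrt{\frac{L-1}{L-\tau^2}}>\tau_a.$$
By interlacing of zeros, $\mathrm{He}_b(x_L)>0$ for all $b\le a$. Lemma B.3 gives
$$\limsup\frac{a!\,\delta_a(m,n)}{m^a}\le\frac{a!\binom La}{L^a}\,e_a(x_L).$$
Letting $L\to\infty$ gives the bound $f_a(t)$. The bound is trivial at $t=0$. It extends to $t=t_a$ because $\delta_a(m,n)$ decreases in $n$.

*Lower bound.* The operator $\partial_{u_{n+1}}^2$ maps the degree-$a$ solutions of the first $n$ equations in (A.3) into their degree-$(a-2)$ solutions. Hence
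$$\delta_a(m,n+1)\ge\delta_a(m,n)-\delta_{a-2}(m,n).$$
Sum over $n$, and apply the upper bound in degree $a-2$ with the reverse Fatou lemma. That bound is trivial for $a-2\le1$, and otherwise it applies because $t_{a-2}>t_a$. Since $f_a(0)=1$ and $f_a'=-\binom a2f_{a-2}$,
$$\liminf\frac{a!\,\delta_a(m,n)}{m^a}\ge1-\binom a2\int_0^tf_{a-2}(s)\,ds=f_a(t).$$

*Exact vanishing.* At $n_1=\lfloor t_am^2/2\rfloor$ we have $\delta_a(m,n_1)=o(m^a)$. By Lemma B.4, one more vector reduces a positive dimension $k$ to at most $k-k^{1-2/a}$. By concavity, this reduces $k^{2/a}$ by at least $2/a$. So $o(m^2)$ further vectors bring the dimension to zero. If $t>t_a$, then $n-n_1$ eventually exceeds that number. ∎
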